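\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\scrA}{\mathscr{A}}
\newcommand{\scrB}{\mathscr{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\NN}{\mathcal{NN}}
\DeclareMathOperator{\dist}{dist}

\title{Super-Expressive Activation Functions\\ without Kolmogorov or Kronecker}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Wang et al.\ that networks of width
$\calO(d^2)$ and depth $\calO(1)$ are dense in $C([a,b]^d)$ when their
activation function has a non-polynomial analytic piece and can generate a
triangle wave. The proof uses Lagrange interpolation, Taylor's formula, the
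pigeonhole principle, and a telescoping sum. It needs no superposition theorem,
no irrational winding, and no multiplication network. For \texttt{EUAF}, it
gives width $4d(d+1)$ and depth $5$. The original theorem is stated for a closure
of this family of activations, and we show that it fails for some members of
that closure. Our proof covers every activation function for which its
conclusion is true.
\end{abstract}

\section{INTRODUCTION}

The activation function determines how much a neural network of a given size can
express. With the usual choices, higher accuracy requires more neurons. With a
\emph{super-expressive} activation function, one architecture approximates every
continuous function on a cube to every accuracy
\citep{maiorov1999,yarotsky2021}. A standard example is built from the triangle
wave
\[
\sigma(x):=\big|x-2\lfloor\tfrac{x+1}{2}\rfloor\big|=\dist(x,2\Z),\qquad x\in\R.
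\]
It is the function \texttt{EUAF} of \citet{zhang2022}, which equals $\sigma(x)$
for $x\ge0$ and $x/(1-x)$ for $x<0$. \citet{wang2024} showed that two of its
features suffice for width $\calO(d^2)$ and constant depth: a non-polynomial
analytic piece, and the ability to generate $\sigma$.

Their proof passes through two substantial theorems. 1) To store finitely many
values in one weight, it produces rationally independent numbers and applies
Kronecker's theorem on irrational windings of the torus. 2) To reach dimension
$d$, it first treats an interval, using a partition of unity and approximate
multiplication, and then invokes Kolmogorov's superposition theorem (KST).

Both can be avoided. For the first task, we observe that a suitably magnified
smooth non-polynomial function nearly agrees, modulo $2$, with any given
polynomial at finitely many integers. For the second, we read the stored values
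on $d+1$ shifted grids and let each reliable reading supply one horizontal slice
of the target function. This paper makes the following contributions:
\begin{itemize}
\item We prove the theorem from first principles by verifying one explicit
formula, which works in all dimensions at once.
\item We obtain small explicit constants, and we replace analyticity by
smoothness.
\item We settle the scope of the theorem. The version with a closure in
\citet[Theorem~1]{wang2024} is false as printed. We prove it under a hypothesis
that is also necessary.
\end{itemize}

\section{RELATED WORK}

Section~\ref{sec:conv} credits the techniques that we borrow from classical
approximation theory. Section~\ref{sec:super} compares our argument with earlier
proofs of super-expressiveness.

\subsection{Conventional Activation Functions}\label{sec:conv}

Expanding an activation at a point where its derivatives do not vanish is a
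familiar step in proofs of universal approximation
\citep{leshno1993,pinkus1999}. Replacing one activation by a small network built
from another is also standard \citep{zhang2024}. For \texttt{ReLU} networks,
\citet{lu2021} repair the errors near the faces of a grid by taking the median
of three shifted approximants. They treat one coordinate at a time, which
multiplies the width by $3^d$. We use instead the diagonal shifts of
\citet{kolmogorov1957} and \citet{ostrand1965}. From their work we take only the
pigeonhole observation that each coordinate can spoil at most one shift.

\subsection{Super-Expressive Activation Functions}\label{sec:super}

\citet{maiorov1999} constructed a non-elementary super-expressive activation by
means of KST. The closest predecessor of our proof is \citet{yarotsky2021}.
Following \citet{shen2021}, he numbers the cells of a grid with the floor
function. He then decodes the cell number by an analytic function followed by a
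periodic one. We use the same numbering and the same form of decoder. For
analytic functions, the fitting property in our Theorem~\ref{thm:points} is
therefore known; see also \citet{yarotsky2023}. It is the proof that differs.
For continuous activations, \citet{yarotsky2021}, \citet{zhang2022}, and
\citet{wang2024} all use the tools in the middle column of
Table~\ref{tab:compare}. The bounds of \citet{zhang2022} for \texttt{EUAF} are
width $36d(2d+1)$ and depth $11$.

\begin{table}[ht]
\centering\small
\caption{Ingredients of the earlier proofs and of the present one.}
\label{tab:compare}
\begin{tabular}{lll}
\toprule
Task & Earlier proofs & This paper\\
\midrule
Store finitely many values & rational independence, Kronecker & Lagrange, Taylor\\
Join local approximants & partition of unity, multiplier & telescoping sum\\
Handle $d$ variables & univariate theorem, KST & pigeonhole principle\\
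\bottomrule
\end{tabular}
\end{table}

Several recent papers obtain sharper information for particular activations.
\citet{fan2026} bound the parameters of a network whose activations include the
floor function. \citet{cheng2026} reach $d+1$ neurons with a piecewise constant
activation. \citet{li2026b} obtain optimal rates in $L^p$, $p<\infty$, from a
triangle wave with an exponential branch. \citet{li2026a} join shifted grids to
approximate in Sobolev norms, with width $4^d(5d^2+8d+3)$ and depth $2d+5$ for
\texttt{EUAF}. Our concern is the combination required by the theorem of
\citet{wang2024}: a general activation, the supremum norm, quadratic width, and
constant depth.

\section{A Direct Proof of Super-Expressiveness}

Write $\NN_\varrho\{N,L;\,\R^d\to\R\}$ for the functions computed by
$\varrho$-activated networks with at most $L$ hidden layers, at most $N$ neurons
in each, an affine output, and no skip connections. Write $z_+=\max\{z,0\}$.
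The family $\scrA$ of \citet{wang2024} consists of the functions
$\varrho:\R\to\R$ that are real analytic and non-polynomial on some interval, and
for which some $\varrho$-activated network equals $\sigma$ on $[0,\infty)$.

To include limits, we say that $\varrho$ \emph{emulates} a continuous function
$g$ on an open interval $I$ with size $(N,L)$ if, on every compact subinterval of
$I$, the function $g$ is a uniform limit of members of
$\NN_\varrho\{N,L;\,\R\to\R\}$. Let $\scrB$ be the set of all $\varrho:\R\to\R$
that emulate, with some size $(N,L)$, both of the following:
\begin{itemize}
\item some non-polynomial $h\in C^\infty(I)$ on some open interval $I$;
\item the triangle wave $\sigma$ on $\R$.
\end{itemize}
Then $\scrA\subseteq\scrB$. Indeed, we can take $h=\varrho$, and an even integer
shift moves any compact interval into $[0,\infty)$ without changing $\sigma$.

\begin{theorem}\label{thm:main}
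Let $\varrho\in\scrB$, with size $(N,L)$ as above. For every $d\ge1$ and $a<b$,
each function in $C([a,b]^d)$ is a uniform limit on $[a,b]^d$ of members of
\[
\NN_\varrho\big\{4d(d+1)N,\ 5L;\ \R^d\to\R\big\}.
\]
\end{theorem}

The numbers $N$ and $L$ depend only on $\varrho$. For \texttt{EUAF} they are both
$1$.

\citet{wang2024} state their theorem for the set $\overline{\scrA}$ of locally
uniform limits of members of $\scrA$. They illustrate it with three examples:
\[
\varrho_1(x)=\begin{cases}\frac{x}{1-x},&x\le0,\\[2pt]
\frac{x}{1+x}+\frac{\sigma(x)}{x^2+10},&x>0,\end{cases}
\qquad
\varrho_2(x)=\begin{cases}0,&x\le0,\\[2pt]
x+\frac{\sigma(x)}{x+1},&x>0,\end{cases}
\]
\[
\varrho_3(x)=\begin{cases}\frac2\pi\arcsin x,&|x|\le1,\\[2pt]
\sin\frac{\pi x}{2},&|x|>1.\end{cases}
\]
The next proposition shows that Theorem~\ref{thm:main} contains every true case
of their statement. It is not used in the proof of Theorem~\ref{thm:main}.

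\begin{proposition}\label{prop:scope}\leavevmode
\begin{enumerate}
\item[(i)] If $\varrho$-activated networks of some fixed size are dense in
$C([a,b]^d)$ for some $d\ge1$ and $a<b$, then $\varrho\in\scrB$.
\item[(ii)] The set $\scrB$ contains $\varrho_1,\varrho_2,\varrho_3$, and every
$\varrho$ that emulates a continuous member of $\scrA$ on $\R$.
\item[(iii)] The set $\overline{\scrA}$ contains every function $\R\to\R$. In
particular, it contains the zero function, for which density fails.
\end{enumerate}
\end{proposition}

The failure in (iii) comes from the direction of approximation. The reduction in
\citet[Lemma~1]{wang2024} needs $\varrho$-activated networks to approximate a
member of $\scrA$, as in (ii). Membership in $\overline{\scrA}$ says instead that
members of $\scrA$ approximate $\varrho$.

We prove Theorem~\ref{thm:main} in three steps. Throughout, $h$ is a
non-polynomial $C^\infty$ function on an open interval $I$.

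\begin{itemize}
\item The first step stores a finite table in two neurons.

\begin{theorem}\label{thm:points}
Given $v_0,\dots,v_n\in[0,1]$, there are a point $z_0\in I$ and real numbers
$w=w(t)$, $t>0$, such that
\[
\lim_{t\to0^+}\sigma\big(w\,h(z_0+tk)\big)=v_k\qquad\text{for }k=0,\dots,n.
\]
\end{theorem}

\item The second step reads the table on $d+1$ grids. Put
$\delta=\frac1{4(d+1)}$ and
\[
\psi(u)=u-\sigma\Big(u+\frac12-\frac{\sigma(u+\delta)-\sigma(u)}{2\delta}\Big).
\]
This function will serve as a floor function away from the integers. Given a
positive integer $K$ and real numbers $z_0,t,w$, define for $\bm x\in[0,1]^d$,
$i=0,\dots,d$, and $j=1,\dots,d$
\begin{align*}
u_{ij}&=Kx_j+\frac{i}{d+1}, &
y_i&=\sigma\Big(w\,h\Big(z_0+t\sum_{j=1}^d(K+1)^{j-1}\psi(u_{ij})\Big)\Big),\\
r_i&=\sum_{j=1}^d\Big(2-\frac{\sigma(2u_{ij})}{2\delta}\Big)_+, &
g_i&=(1-r_i)_+.
\end{align*}
Here $y_i$ is the reading on the $i$-th grid, and the gate $g_i$ vanishes near
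the faces of that grid. With $s_0=0$ and $s_{i+1}=s_i+g_i$, our approximant is
\begin{equation}\label{eq:phi}
\phi(\bm x)=\sum_{i=0}^d\big[(y_i-s_i)_+-(y_i-s_{i+1})_+\big].
\end{equation}

\begin{theorem}\label{thm:formula}
Given a continuous $f:[0,1]^d\to[0,1]$ and $\eps>0$, there are $K,z_0,t,w$ such
that, for all $\bm x\in[0,1]^d$, the arguments of $h$ above lie in $I$ and
$|\phi(\bm x)-f(\bm x)|<\eps$.
\end{theorem}

\item The third step arranges \eqref{eq:phi} in five layers and replaces
$\sigma$ and $h$ by $\varrho$-activated networks. It relies on the following
routine fact, in which $F_k$ and $G_k$ need not be continuous.

\begin{lemma}\label{lem:comp}
Let $F:X\to\R^p$ be continuous on a compact set $X$, and let $G:V\to\R^q$ be
continuous on a compact neighborhood $V$ of $F(X)$. If $F_k\to F$ uniformly on
$X$ and $G_k\to G$ uniformly on $V$, then $G_k\circ F_k\to G\circ F$ uniformly
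on $X$.
\end{lemma}
\begin{proof}
For large $k$ we have $F_k(X)\subseteq V$, so
$|G_k\circ F_k-G\circ F|\le\sup_V|G_k-G|+|G\circ F_k-G\circ F|$.
The last term tends to $0$ uniformly because $G$ is uniformly continuous.
\end{proof}
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:points}}

Since $h$ is not a polynomial, $h^{(n)}$ has no zero on some subinterval of $I$.
By Rolle's theorem, each of $h,h',\dots,h^{(n-1)}$ has finitely many zeros there.
We can therefore choose $z_0\in I$ with
\[
c_m:=h^{(m)}(z_0)/m!\ne0\qquad\text{for }m=0,\dots,n.
\]
Let $P(z)=\sum_{m=0}^np_mz^m$ be the polynomial with $P(k)=v_k$ for
$k=0,\dots,n$. Below, $\calO(\cdot)$ refers to $t\to0^+$ with all these data
fixed.

We match the coefficients of $P$ modulo $2$, starting from the highest. For
$t>0$, choose $w_n,w_{n-1},\dots,w_0$ in this order so that
\[
(w_n+\dots+w_m)\,c_mt^m\in p_m+2\Z\qquad\text{and}\qquad|w_mc_mt^m|\le1.
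\]
This is possible because $c_mt^m\ne0$ and every real number is within distance
$1$ of $p_m+2\Z$. Put $w=w_n+\dots+w_0$. Since $w_\ell=\calO(t^{-\ell})$, we have
$w=\calO(t^{-n})$, and the terms $w_\ell$ with $\ell<m$ contribute only
$\calO(t)$ to $wc_mt^m$. Hence
\[
wc_mt^m\equiv p_m+\calO(t)\pmod 2\qquad\text{for }m=0,\dots,n.
\]
For $k=0,\dots,n$, the powers $k^m$ are integers, so Taylor's formula gives
\[
w\,h(z_0+tk)=\sum_{m=0}^n(wc_mt^m)\,k^m+w\cdot\calO(t^{n+1})
\equiv P(k)+\calO(t)\pmod 2.
\]
As $\sigma$ is continuous and $2$-periodic, it follows that
$\sigma(w\,h(z_0+tk))\to\sigma(v_k)=v_k$.\qed

\subsection{Proof of Theorem~\ref{thm:formula} based on Theorem~\ref{thm:points}}

Put $\eta=\eps/(2d+2)$. Choose $K$ so that $|f(\bm x)-f(\bm x')|<\eta$ whenever
$\|\bm x-\bm x'\|_\infty\le1/K$. The map
$\bm k\mapsto\sum_j(K+1)^{j-1}k_j$ is a bijection from $\{0,\dots,K\}^d$ onto
$\{0,\dots,(K+1)^d-1\}$. Theorem~\ref{thm:points} thus provides $z_0,t,w$ with
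\begin{equation}\label{eq:table}
\Big|\sigma\Big(w\,h\Big(z_0+t\sum_{j=1}^d(K+1)^{j-1}k_j\Big)\Big)
-f(\bm k/K)\Big|<\eta\qquad\text{for all }\bm k\in\{0,\dots,K\}^d.
\end{equation}
Here $t$ may be taken as small as we like. Since $|\psi(u_{ij})|\le K+1$, we take
it so small that the arguments of $h$ in $y_0,\dots,y_d$ always lie in $I$.

Now fix $\bm x\in[0,1]^d$, and note that $\sigma(2u)/2=\dist(u,\Z)$.

\medskip\noindent\textbf{Some gate equals $1$.}
For fixed $j$, any two of $u_{0j},\dots,u_{dj}$ are at least $4\delta$ apart
modulo $1$. So at most one of them is at distance less than $2\delta$ from $\Z$.
There are $d$ values of $j$ and $d+1$ values of $i$. Hence some $i$ has
$\dist(u_{ij},\Z)\ge2\delta$ for all $j$. For this $i$ we get $r_i=0$ and
$g_i=1$. Therefore $s_{d+1}\ge1\ge f(\bm x)$.

\medskip\noindent\textbf{A positive gate implies an accurate reading.}
Let $k\in\Z$ and $u\in[k,k+1-\delta]$. Then
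$\sigma(u+\delta)-\sigma(u)=(-1)^k\delta$. Thus $\psi(u)$ equals $u-\sigma(u)$
for even $k$ and $u-\sigma(u+1)$ for odd $k$. In both cases $\psi(u)=k$.

If $g_i>0$, then $r_i<1$, so $\dist(u_{ij},\Z)>\delta$ for every $j$. It follows
that $k_j:=\psi(u_{ij})$ equals $\lfloor u_{ij}\rfloor$. Since
$Kx_j\le u_{ij}<Kx_j+1$, we have $k_j\in\{0,\dots,K\}$ and $|k_j-Kx_j|<1$. By
\eqref{eq:table} and the choice of $K$,
\begin{equation}\label{eq:reading}
|y_i-f(\bm x)|<2\eta\qquad\text{whenever }g_i>0.
\end{equation}

\medskip\noindent\textbf{The sum telescopes.}
Put $T_i(y)=(y-s_i)_+-(y-s_{i+1})_+$, so that $\phi(\bm x)=\sum_iT_i(y_i)$. Since
$s_0=0\le f(\bm x)\le s_{d+1}$,
\[
\sum_{i=0}^dT_i\big(f(\bm x)\big)=\big(f(\bm x)-s_0\big)_+
-\big(f(\bm x)-s_{d+1}\big)_+=f(\bm x).
\]
Each $T_i$ is $1$-Lipschitz, and $T_i$ is identically zero when $g_i=0$. By
\eqref{eq:reading},
\[
|\phi(\bm x)-f(\bm x)|\le\sum_{i:\,g_i>0}|y_i-f(\bm x)|<2(d+1)\eta=\eps.
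\]
This proves Theorem~\ref{thm:formula}.\qed

\subsection{Proof of Theorem~\ref{thm:main} based on Theorem~\ref{thm:formula}}

Affine changes of the input and output reduce the problem to continuous targets
$f:[0,1]^d\to[0,1]$. By Theorem~\ref{thm:formula}, it then suffices to
approximate the function $\phi$ in \eqref{eq:phi}, with $K,z_0,t,w$ fixed.

One $\sigma$-neuron copies an input, because $x_j=\sigma(x_j)$. Two
$\sigma$-neurons compute the positive part of a bounded quantity, because
\[
z_+=M\Big(\sigma\big(\tfrac z{2M}\big)+\sigma\big(\tfrac z{2M}+\tfrac12\big)
-\tfrac12\Big)\qquad\text{for }|z|\le M.
\]
Thus $\phi$ is computed by the five layers of Table~\ref{tab:layers}, each of
which has at most $4d(d+1)$ neurons.

\begin{table}[ht]
\centering\small
\caption{The hidden layers that compute $\phi$.}
\label{tab:layers}
\begin{tabular}{clll}
\toprule
Layer & Quantities computed & Activation & Neurons\\
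\midrule
1 & $x_j$,\ \ $\sigma(u_{ij})$,\ \ $\sigma(u_{ij}+\delta)$,\ \ $\sigma(2u_{ij})$
  & $\sigma$ & $d+3d(d+1)$\\
2 & $x_j$,\ \ $u_{ij}-\psi(u_{ij})$,\ \ the summands of $r_i$
  & $\sigma$ & $d+3d(d+1)$\\
3 & the value of $h$ in $y_i$,\ \ a copy of $r_i$ & $h$, identity & $2(d+1)$\\
4 & $y_i$,\ \ $g_i$ & $\sigma$ & $3(d+1)$\\
5 & $(y_i-s_i)_+$,\ \ $(y_i-s_{i+1})_+$ & $\sigma$ & $4(d+1)$\\
\bottomrule
\end{tabular}
\end{table}

Choose $z_1\in I$ with $h'(z_1)\ne0$. As $\tau\to0$,
\[
\frac{h(z_1+\tau r)-h(z_1)}{\tau h'(z_1)}\to r\qquad\text{uniformly for bounded }r.
\]
By Lemma~\ref{lem:comp}, we may therefore replace the identity neurons in layer 3
by $h$-neurons, with arbitrarily small error. Each layer now has a single
activation, $\sigma$ or $h$, whose arguments stay in a compact subset of $\R$ or
$I$, respectively.

In each layer, replace that activation by a member of
$\NN_\varrho\{N,L;\,\R\to\R\}$ that approximates it on a compact neighborhood of
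these arguments. By Lemma~\ref{lem:comp}, applied layer by layer, the error can
again be made arbitrarily small. After merging consecutive affine maps, we have a
$\varrho$-activated network of width at most $4d(d+1)N$ and depth at most $5L$.
This completes the proof of Theorem~\ref{thm:main}.\qed

\subsection{Proof of Proposition~\ref{prop:scope}}

(i) Fix all inputs but one and rescale the remaining one. This shows that
networks of one fixed size are dense in $C(J)$ for every compact interval $J$. In
particular, $\varrho$ emulates $\sigma$ and $\exp$ on $\R$.

(ii) Suppose that $\varrho$ emulates a continuous $\widetilde\varrho\in\scrA$ on
$\R$. Take for $h$ the analytic piece of $\widetilde\varrho$. To emulate
$\sigma$, substitute $\varrho$-activated networks into the
$\widetilde\varrho$-activated network for $\sigma$, and apply
Lemma~\ref{lem:comp}.

The three examples are continuous on $\R$, and they are analytic and
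non-polynomial on $(0,1)$. For $x\ge0$,
\[
\sigma(x)=(x^2+10)\big(\varrho_1(x)+\varrho_1(-x)\big)
=(x+1)\big(\varrho_2(x)-x\big)
=\tfrac12+\tfrac12\varrho_3\big(\varrho_3(2x+3)\big).
\]
The last expression shows that $\varrho_3\in\scrA$. For
$\varrho\in\{\varrho_1,\varrho_2\}$, pick a point of $(0,1)$ at which
$\varrho'\varrho''\ne0$. The first and second difference quotients at this point
emulate $z$ and $z^2$ on $\R$ with one hidden layer. Products follow from
$4yz=(y+z)^2-(y-z)^2$. Lemma~\ref{lem:comp} and the first two expressions then
approximate $\sigma$ on every interval $[0,A]$ by networks of one fixed size. An
even shift handles any other compact interval.

(iii) Given any $\varrho$ and $A>0$, let $\varrho_A$ equal $\varrho$ on $[-A,A]$
and \texttt{EUAF} elsewhere. Then $\varrho_A$ is analytic and non-polynomial on
$(-\infty,-A)$. Moreover, $\varrho_A(x+2m)=\sigma(x)$ for $x\ge0$ if $m$ is an
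integer with $2m>A$. Hence $\varrho_A\in\scrA$ for every $A$, and so
$\varrho\in\overline{\scrA}$. When $\varrho=0$, every network with a hidden layer
is constant.\qed

\section{Conclusion and Discussion}

Super-expressiveness at width $\calO(d^2)$ and constant depth follows from two
elementary observations. One weight can prescribe finitely many Taylor
coefficients modulo $2$, up to a small error. A telescoping sum can combine
$d+1$ readings while ignoring those that are unreliable. Together they give a
five-layer formula that applies to every super-expressive activation function.

As in \citet{wang2024}, the theorem places no bound on the parameters. Our weight
$w$ can be of order $t^{-n}$, where $n+1$ is the size of the table, so the
construction makes no claim about training or finite precision. The quadratic
width arises only in the first two layers, which examine $d$ coordinates on
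$d+1$ grids. We leave open whether linear width suffices at constant depth for
every $\varrho\in\scrB$.

\end{document}
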